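# An elementary proof of the strong Kuhn–Tucker conditions with convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golestani and Nobakhtian proved a strong Kuhn–Tucker theorem for locally Lipschitz multiobjective problems with inequality constraints and a convex set constraint. It applies at locally weakly efficient points, under bounded upper semi-regular convexificators and a Mangasarian–Fromovitz type qualification. We give a short, self-contained proof based on minimizing one sum of squares. It uses no separation, bipolar or minimax theorem, and it shows that the Lipschitz hypothesis can be deleted when the constraint set is convex.

**Keywords:** Multiobjective programming; Strong Kuhn–Tucker conditions; Convexificator; Constraint qualification; Least squares

## 1. Introduction

A multiplier rule says something about an objective only when the multiplier of that objective is nonzero. With a single objective, the classical constraint qualifications secure this. With several, they secure just one nonzero objective multiplier. A rule in which all the objective multipliers are positive is called a strong Kuhn–Tucker condition, and it calls for a qualification that involves the objectives too.

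Such rules were established by Maeda [1] for differentiable problems and by Preda and Chiţescu [2] for directionally differentiable ones. For nonsmooth problems they can be stated with the convexificators of Jeyakumar and Luc [3], which may be smaller than the usual subdifferentials; see Dutta and Chandra [4] for their use in vector optimization and Li and Zhang [5] for strong conditions. Golestani and Nobakhtian [6, Theorem 1] obtained strong conditions for locally Lipschitz problems with inequality constraints and a convex set constraint $Q$. They assume bounded upper semi-regular convexificators and the qualification (CQ1) recalled in Section 3.

Their proof fixes one objective and assumes that its multiplier cannot be positive. It separates the convex hull of the convexificators from the negative of the normal cone, and uses the bipolar identity to place the separating vector in the contingent cone. Since that vector need not point into $Q$, it is approximated by a sequence, and Lipschitz estimates transfer the descent to the sequence. Finally, the multipliers found for the different objectives are added.

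In this paper we prove the same theorem by constructing the descent direction as a nonnegative combination of finitely many vectors that point into $Q$. The coefficients are the residuals of a least-squares problem. Such a direction points into $Q$ itself, so the separation theorem, the bipolar identity, the approximating sequence and the Lipschitz estimates are all unnecessary. The resulting multipliers are positive for every objective at once, so nothing has to be repeated or added. Only compactness and the first-order condition for a smooth function are used, and for convex $Q$ the data need not even be continuous.

The ingredients have classical sources. The convex-geometric part of our argument is a special case of the minimax theorem, which we prove directly. Passing to a finite subcover is a standard step in that theory (see Fan [7]), and the sum of squared positive parts goes back to Brown and von Neumann [8]; see also Nikaidô [9]. Our last step, testing Fritz John multipliers against the vector supplied by the qualification, is the usual Mangasarian–Fromovitz argument and also occurs in [6]. Squares appear as well in penalty proofs of smooth multiplier rules [10, 11], which solve a sequence of problems in the decision variable and pass to a limit. Multiplier rules without Lipschitz continuity are known in other settings, for example for Gâteaux differentiable data [12] and for convex feasible sets described through upper regular convexificators [13]. Our contribution is the short proof of the theorem of [6] that these ideas yield.

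Section 2 fixes the notation. Section 3 contains the theorem and its proof, a version for Lipschitz data in which only the contingent cone of $Q$ is convex, and two examples concerning the hypotheses.

## 2. Preliminaries

For vectors $x,y$, we write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$. For $S\subset\mathbb R^\ell$, let $\operatorname{co}S$ be its convex hull and put

$$S^s=\{v\in\mathbb R^\ell : \langle \xi,v\rangle<0\ \text{ for all }\xi\in S\},$$

so that $\emptyset^s=\mathbb R^\ell$. The convex hull of a compact subset of $\mathbb R^\ell$ is compact [14, Theorem 17.2]. The contingent cone and the normal cone of $S$ at $x\in S$ are

$$T(S,x)=\{v : \text{there are } t_k\downarrow0,\ v_k\to v \text{ with } x+t_kv_k\in S\},$$

$$N(S,x)=\{\eta : \langle\eta,v\rangle\le0\ \text{ for all } v\in T(S,x)\}.$$

Let $h:\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ be finite at $x$. Its upper Dini derivative is

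$$h^+(x;v)=\limsup_{t\downarrow0}\frac{h(x+tv)-h(x)}{t}.$$

Following [4, 6], a closed set $\partial^*h(x)\subset\mathbb R^\ell$ is an *upper semi-regular convexificator* of $h$ at $x$ if

$$h^+(x;v)\le\sup_{\xi\in\partial^*h(x)}\langle\xi,v\rangle\qquad\text{for all }v\in\mathbb R^\ell. \tag{1}$$

Taking $v=0$ shows that such a set is nonempty. If it is bounded, then it is compact and $h^+(x;v)<+\infty$ for every $v$.

## 3. Strong Kuhn–Tucker conditions

Let $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $Q\subset\mathbb R^\ell$. Given $f_i,g_j:\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ for $i\in I$ and $j\in J$, the problem under study is

$$(\mathbf P)\qquad \min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_n(x))\leqq0,\quad x\in Q.$$

A feasible point $\bar x$ is *locally weakly efficient* if no feasible $x$ in some neighbourhood of $\bar x$ satisfies $f(x)<f(\bar x)$. With $J(\bar x)=\{j\in J: g_j(\bar x)=0\}$, set

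$$F=\bigcup_{i\in I}\operatorname{co}\partial^*f_i(\bar x),\qquad F^i=\bigcup_{k\in I\setminus\{i\}}\operatorname{co}\partial^*f_k(\bar x),\qquad G=\bigcup_{j\in J(\bar x)}\operatorname{co}\partial^*g_j(\bar x).$$

**Definition 1** ([6]). The generalized Mangasarian–Fromovitz constraint qualification at $\bar x$ is the condition

$$\text{(CQ1)}\qquad (F^i)^s\cap G^s\cap T(Q,\bar x)\ne\emptyset\quad\text{for every } i\in I.$$

The following is [6, Theorem 1] with the Lipschitz hypothesis deleted. Convexity of $Q$ is part of the formulation of (P) in [6].

**Theorem 1.** *Let $Q$ be convex and let $\bar x$ be a locally weakly efficient solution of* (P). *Assume that all $f_i$ and $g_j$ are finite at $\bar x$ and have bounded upper semi-regular convexificators there, and that* (CQ1) *holds. Then there are $\lambda_i>0$ $(i\in I)$ and $\mu_j\ge0$ $(j\in J)$ such that*

$$0\in\sum_{i\in I}\lambda_i\operatorname{co}\partial^*f_i(\bar x)+\sum_{j\in J}\mu_j\operatorname{co}\partial^*g_j(\bar x)+N(Q,\bar x),\qquad \mu_jg_j(\bar x)=0\quad(j\in J). \tag{2}$$

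**Proof.** Translate so that $\bar x=0$, and let $C=\operatorname{co}(F\cup G)$, a nonempty compact convex set.

*Step 1. Some $c\in C$ satisfies $\langle c,y\rangle\ge0$ for all $y\in Q$.*

Otherwise the open sets $\{c:\langle c,y\rangle<0\}$, $y\in Q$, cover $C$, and so do finitely many of them, given by $y_1,\dots,y_r\in Q$. Hence the $C^1$ function

$$\Phi(c)=\sum_{s=1}^r\big(\max\{0,-\langle c,y_s\rangle\}\big)^2$$

is positive on $C$. Let $\bar c$ minimize it on $C$, and put

$$w_s=\max\{0,-\langle\bar c,y_s\rangle\},\qquad v=\sum_{s=1}^r w_sy_s=-\tfrac12\nabla\Phi(\bar c).$$

The first-order condition $\langle\nabla\Phi(\bar c),c-\bar c\rangle\ge0$ on the convex set $C$ reads

$$\langle c,v\rangle\le\langle\bar c,v\rangle=-\sum_{s=1}^r w_s^2=-\Phi(\bar c)<0\qquad\text{for all }c\in C. \tag{3}$$

By (1) and (3), every objective and every active constraint has a negative upper Dini derivative at $0$ in the direction $v$. Every inactive constraint has $g_j(0)<0$ and $g_j^+(0;v)<+\infty$. Thus $f(tv)<f(0)$ and $g(tv)<0$ for all small $t>0$. For small $t$, the point $tv$ is also a convex combination of $0,y_1,\dots,y_r$, so it lies in $Q$. This contradicts local weak efficiency.

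*Step 2. The coefficients of this $c$ are the required multipliers.*

By Step 1 and the definition of the contingent cone, $\langle c,u\rangle\ge0$ for all $u\in T(Q,0)$; that is, $-c\in N(Q,0)$. Write $c$ as a convex combination

$$c=\sum_{i\in I}\lambda_i\xi_i+\sum_{j\in J(0)}\mu_j\zeta_j,\qquad \xi_i\in\operatorname{co}\partial^*f_i(0),\quad\zeta_j\in\operatorname{co}\partial^*g_j(0),$$

and set $\mu_j=0$ for $j\notin J(0)$. Then (2) holds. If some $\lambda_i$ were zero, $c$ would lie in $\operatorname{co}(F^i\cup G)$. The vector $u\in T(Q,0)$ supplied by (CQ1) for this $i$ would then give $\langle c,u\rangle<0$, which is impossible. So every $\lambda_i$ is positive. ∎

The argument in [6] uses the convexity of $Q$ only through that of $T(Q,\bar x)$. The proof above covers this wider case too, and only here does Lipschitz continuity enter.

**Theorem 2.** *Theorem 1 remains true if the convexity of $Q$ is replaced by the assumptions that $T(Q,\bar x)$ is convex and that all $f_i$ and $g_j$ are Lipschitz near $\bar x$.*

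**Proof.** Take $\bar x=0$ and run Step 1 with $T(Q,0)$ in place of $Q$. The vector $v$ in (3) now belongs to the convex cone $T(Q,0)$, so there are $t_k\downarrow0$ and $v_k\to v$ with $t_kv_k\in Q$. For each $h$ among the $f_i$ and $g_j$, Lipschitz continuity gives $h(t_kv_k)=h(t_kv)+o(t_k)$. The Dini estimates of Step 1 therefore yield $f(t_kv_k)<f(0)$ and $g(t_kv_k)<0$ for large $k$, again a contradiction. Hence some $c\in C$ satisfies $\langle c,u\rangle\ge0$ for all $u\in T(Q,0)$, and Step 2 applies unchanged. ∎

Our first example shows that Theorem 1 reaches problems outside the scope of [6].

**Example 1.** Let $\chi$ equal $1$ on $\{(s,s^2):s\ne0\}$ and $0$ elsewhere in $\mathbb R^2$. Take $Q=\mathbb R^2$ and

$$f_1(x)=x_1+x_2+\chi(x),\qquad f_2(x)=-x_1+x_2,\qquad g(x)=-x_2.$$

Since $f_1+f_2\ge0$ on the feasible set and $f(0)=0$, the origin is weakly efficient. The function $f_1$ is discontinuous there. However, each ray from the origin contains at most one point where $\chi=1$, so we may take

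$$\partial^*f_1(0)=\{(1,1)\},\qquad\partial^*f_2(0)=\{(-1,1)\},\qquad\partial^*g(0)=\{(0,-1)\}.$$

The vectors $(2,1)$ and $(-2,1)$ verify (CQ1) for $i=1$ and $i=2$, respectively. Theorem 1 applies, and (2) holds with $\lambda=(1,1)$ and $\mu=2$.

The second example shows that the convexity assumptions in Theorems 1 and 2 cannot simply be omitted, even for Lipschitz data.

**Example 2.** Let $Q\subset\mathbb R^2$ be the union of the two nonnegative half-axes, and let

$$f(x)=\max\{-x_1,-x_2\},\qquad g(x)=-x_1-x_2.$$

As $f$ vanishes on $Q$, the origin is a minimizer. Take $\partial^*f(0)=\{(-1,0),(0,-1)\}$ and $\partial^*g(0)=\{(-1,-1)\}$. Here $T(Q,0)=Q$ and $N(Q,0)=\{\eta:\eta\leqq0\}$, and the vector $(1,0)$ verifies (CQ1). For $\lambda>0$ and $\mu\ge0$, the coordinates of any element of

$$\lambda\operatorname{co}\partial^*f(0)+\mu\operatorname{co}\partial^*g(0)+N(Q,0)$$

have sum at most $-\lambda$. Hence (2) fails.

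## References

[1] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case, J. Optim. Theory Appl. 80 (1994) 483–500.

[2] V. Preda, I. Chiţescu, On constraint qualification in multiobjective optimization problems: semidifferentiable case, J. Optim. Theory Appl. 100 (1999) 417–433.

[3] V. Jeyakumar, D.T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, J. Optim. Theory Appl. 101 (1999) 599–621.

[4] J. Dutta, S. Chandra, Convexifactors, generalized convexity and vector optimization, Optimization 53 (2004) 77–94.

[5] X.F. Li, J.Z. Zhang, Stronger Kuhn–Tucker type conditions in nonsmooth multiobjective optimization: locally Lipschitz case, J. Optim. Theory Appl. 127 (2005) 367–388.

[6] M. Golestani, S. Nobakhtian, Convexificators and strong Kuhn–Tucker conditions, Comput. Math. Appl. 64 (2012) 550–557.

[7] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

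[8] G.W. Brown, J. von Neumann, Solutions of games by differential equations, in: Contributions to the Theory of Games, Ann. of Math. Stud., vol. 24, Princeton University Press, 1950, pp. 73–79.

[9] H. Nikaidô, On a method of proof for the minimax theorem, Proc. Amer. Math. Soc. 10 (1959) 205–212.

[10] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

[11] G. Haeser, D.O. dos Santos, A simple proof of existence of Lagrange multipliers, arXiv:2402.05335.

[12] J. Blot, On the multiplier rules, arXiv:1409.2087.

[13] A. Kabgani, M. Soleimani-damaneh, M. Zamani, Optimality conditions in optimization problems with convex feasible set using convexificators, Math. Methods Oper. Res. 86 (2017) 103–121.

[14] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
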